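# Economic Model Predictive Control without terminal constraint: exact convergence with finite weights under reachability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Economic Model Predictive Control formulation is given that makes the set of optimal steady states asymptotically stable. It uses fixed finite weights, no terminal constraint, and neither the optimum nor its multiplier. The data are assumed continuous, with compact cost sublevel sets. The optimum must be reachable within the horizon from a bounded set of initial states, and with small excursions from nearby states. Two penalty functions have to be adapted to the data, and they always exist. Under additional growth and Lipschitz reachability conditions, convergence is exponential, and the infinite-horizon running cost exceeds that of the best transfer to the optimum within the horizon by at most a prescribed margin. The formulation modifies that of Alamir and Pannocchia, for which practical convergence was claimed. A counterexample shows that a modification is needed: under all their assumptions, their controller can stall far from the optimum however large its weights are.

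## 1 Introduction

Economic Model Predictive Control (EMPC) optimizes an operating cost along the predicted trajectory, in place of the distance to a set-point. When the plant must eventually settle, one would like it to settle at the best steady pair without having to supply that pair to the controller.

The available guarantees fall into three groups.

- Terminal conditions built on the optimal pair give asymptotic stability under strict dissipativity [2,3], together with non-averaged performance bounds [4].
- Without them, strict dissipativity and long horizons give practical stability [5,6]. An end penalty based on the steady-state multiplier removes the remaining offset [7].
- The terminal pair can be left free but constrained to be steady [8,9,10], or constrained through the steady-state optimality conditions [11].

Alamir and Pannocchia [1] proposed to avoid all these ingredients by penalizing state increments and weighting the last stage heavily. Their main result (Proposition 3 in the arXiv version, whose numbering is used here) asserts convergence to an arbitrarily small neighborhood of the optimum when the weights are large and the horizon meets a reachability assumption. Subsequent work replaces reachability by contraction and obtains practical stability for nonnegative costs [12], or stabilizes a known origin through a weighted tail [13].

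Two obstacles limit the approach of [1]. Prolonging a plan by one step can amplify its terminal error, and the large weight multiplies this loss. Moreover, near a smooth optimum the price of moving is of first order in the distance, while the benefit is of second order. Section 5 shows that the first effect invalidates the main result of [1] as stated, and that the second creates a dead zone even for an integrator.

The present paper removes both obstacles. The remainder of the previous plan competes without being prolonged, and the accumulated cost of small maneuvers is passed through a function that is flat at zero. Under continuity and reachability assumptions, this gives asymptotic stability in place of practical convergence (Proposition 1). Hard state constraints are allowed, and neither dissipativity nor the Lipschitz condition of [1, Assumption 3] is required. Additional regularity gives an exponential rate and an infinite-horizon cost bound (Proposition 2). To my knowledge, no earlier scheme is proved to converge exactly with fixed finite weights and a reachability horizon while using neither terminal constraints nor the optimum or its multiplier.

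Several ingredients are borrowed. The increment penalty comes from [1]. Variable horizons and two-mode control go back to [14], and falling back on the previous plan is used in [8]. Stage costs are measured relative to a free terminal reference in [10], and increasing stage weights appear in [15]. The closest mechanism is that of [16], where a free horizon and a running-cost weight that is reduced online give convergence to a known target. The new element is a fixed cost that achieves this without knowing the target or its value.

Section 2 defines the controller and Section 3 lists the assumptions. Section 4 contains the closed-loop results. Section 5 gives the counterexample and two further examples.

## 2 Problem statement and notation

Consider the constrained dynamics

$$x^+=f(x,u),\qquad z:=(x,u)\in\mathbb Z\subset\mathbb R^n\times\mathbb U, \tag{1}$$

where $\mathbb Z$ is closed and $\mathbb U$ is compact. Let $\mathbb X$ be the projection of $\mathbb Z$ on the state space. The setting of [1] is $\mathbb Z=\mathbb R^n\times\mathbb U$.

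Let $\Delta(z):=\|f(z)-x\|/\tau$, where $\tau>0$ is the sampling period. The steady pairs form the set $\mathcal Z:=\{z\in\mathbb Z:\Delta(z)=0\}$. The economic cost $\ell$ has minimum $\ell_s$ over $\mathcal Z$, attained on $\mathcal Z_s$. The distance from $x$ to the state projection of $\mathcal Z_s$ is denoted by $|x|_s$, and $[s]_+:=\max\{s,0\}$.

For a horizon $N\ge1$, the controller of [1] minimizes

$$\sum_{k=0}^{N-1}[\ell+\alpha\Delta](z_k)+\gamma\,[\ell+\alpha\Delta](z_N). \tag{2}$$

The following terminology is used.

- A *plan* at $x$ is a sequence $\boldsymbol u=(u_0,\dots,u_j)$, of *length* $j\in\{0,\dots,N\}$, whose predicted pairs $z_k=(x_k,u_k)$, with $x_0=x$, all lie in $\mathbb Z$. For a function $h$, we write $h_k:=h(z_k)$.
- A plan is *exact* if $j=N$ and $z_N\in\mathcal Z_s$.
- If $j\ge1$, the *leftover* of $\boldsymbol u$ is the plan $\boldsymbol u^+:=(u_1,\dots,u_j)$ at $x_1$. If $j=0$ and $z_0$ is steady, $\boldsymbol u^+:=\boldsymbol u$. Otherwise there is no leftover.

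Choose $\omega\in\mathcal K_\infty$ and $a\in[0,1]$, and define the penalized cost and the running cost by

$$\Psi:=\ell+\omega(\Delta),\qquad c:=\ell+a\,\omega(\Delta)\le\Psi. \tag{3}$$

Two sums are attached to a plan:

$$E:=\sum_{k=0}^{j-1}(c_k-\Psi_j),\qquad S:=\sum_{k=0}^{j-1}(k+1)\,[\Psi_k-\Psi_j]_+ . \tag{4}$$

Let $\chi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$. For $\sigma>0$, set

$$\theta(s):=s\,\min\{1,\chi(s)/\chi(\sigma)\}. \tag{5}$$

Then $\theta\in\mathcal K_\infty$, the ratio $\theta(s)/s$ is nondecreasing, and $\theta(s)\le s$, with equality for $s\ge\sigma$. Given $\gamma,\delta>0$, the cost of a plan is

$$J:=\min\{J_1,J_2\},\qquad J_1:=\gamma\Psi_j+E+\delta,\qquad J_2:=\gamma\Psi_j+\theta(S). \tag{6}$$

For $j=N$, $a=1$ and $\omega(s)=\alpha s$, the branch $J_1$ is (2) with terminal weight $\gamma-N$, plus a constant. The branch $J_2$ makes small maneuvers cheap.

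**Definition 1 (Closed loop).** The *competitors* at time $t$ are the plans of length $N$ at $x(t)$ and, for $t\ge1$, the leftover of the plan selected at time $t-1$. The controller selects any plan at $x(t)$ whose cost does not exceed that of any competitor, and applies its first input.

The applied pair is denoted by $z(t)$, and $J(t)$, $S(t)$ refer to the selected plan. For continuous data, the plans of a given length form a compact set, so a selection is possible whenever a competitor exists.

**Remark 1.** Minimizing $J$ over all lengths gives a static state feedback that complies with Definition 1. One may also minimize $J_1$ and $J_2$ at length $N$ only, and compare the results with the leftover. As in [1], minimizers are understood to be global. Adding a constant to $\ell$ shifts the cost of all plans equally, so the controller does not need $\ell_s$.

## 3 Working assumptions

**Assumption 1 (Data).** The maps $f$ and $\ell$ are continuous, the sublevel sets of $\ell$ in $\mathbb Z$ are compact, and $\mathcal Z\neq\emptyset$. Without loss of generality, $\ell_s=0$.

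**Assumption 2 (Reachability).** Every state in a given bounded set $\mathbb X_0$ has an exact plan.

For such states, let $V(x)$ and $S^\#(x)$ be the minima of $\sum_{k<N}c_k$ and of $S$ over the exact plans. Both are bounded on $\mathbb X_0$. The function $V$ is the optimal value under a terminal equality constraint, and it serves only as a benchmark.

**Assumption 3 (Local reachability).** For some $r_0>0$, the set $\mathbb X_0$ contains every $x\in\mathbb X$ with $|x|_s\le r_0$. Exact plans can be chosen so that $\max_k d(z_k,\mathcal Z_s)\to0$ as $|x|_s\to0$.

Assumptions 1 and 2 correspond to those of [1] with the same numbers. Assumption 3 replaces Assumptions 4 and 5 of [1]. Remark 2 below shows that the latter can be used instead.

The design choices $(\omega,a,\chi)$ must meet three conditions.

**(D1)** $\Psi>0$ on $\mathbb Z\setminus\mathcal Z_s$.

**(D2)** There are $\rho\in\mathcal K$ and a bounded $\lambda:\mathbb X\to\mathbb R$, with $\lambda(x)\to0$ as $|x|_s\to0$, such that

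$$c(z)+\lambda(x)-\lambda(f(z))\ge\rho(|x|_s)\quad\text{whenever } z\in\mathbb Z,\ f(z)\in\mathbb X. \tag{7}$$

**(D3)** There are $r,C>0$ such that $\Psi(z)\le r$ implies $x\in\mathbb X_0$ and

$$S^\#(x)\,\chi(S^\#(x))\le C\,\Psi(z). \tag{8}$$

Lemma 1 shows that these conditions can always be met with $a=1$, so they do not restrict the plant. If the original problem is strictly dissipative with a storage function as in (D2), one may take $a=0$. The running cost is then the economic cost itself.

## 4 Closed-loop analysis

The first step is to show that admissible designs exist.

**Lemma 1 (Existence of a design).** Let Assumption 1 hold.

1. Some $\omega\in\mathcal K_\infty$ satisfies (D1). If $\ell+L\Delta\ge0$, as in [1], then $\omega(s)=\alpha s$ does so for every $\alpha>L$.
2. Under (D1), there is $\varphi\in\mathcal K_\infty$ such that
$$|x|_s\le d(z,\mathcal Z_s)\le\varphi(\Psi(z))\qquad\forall z\in\mathbb Z. \tag{9}$$
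In particular, (D2) holds for $a=1$ with $\lambda=0$ and $\rho=\varphi^{-1}$.
3. Under (D1) and Assumptions 2 and 3, $S^\#(x)\to0$ as $|x|_s\to0$, and some $\chi$ satisfies (D3).
4. If, in addition, $\mathbb Z$ is compact and the graphs of $f$ and $\ell$ are subanalytic, then suitable powers $\omega(s)=\alpha s^{1/k}$ and $\chi(s)=s^{p-1}$ satisfy (D1) and (D3).

PROOF. A nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $h(0^+)=0$ is dominated, strictly for $s>0$, by the $\mathcal K_\infty$ function $\bar h(s):=s+\int_1^2h(sv)\,dv$.

Let $h_1(s):=\max\{-\ell(z):z\in\mathbb Z,\ \Delta(z)\le s\}$. If $h_1(0^+)>0$, compactness of $\{\ell\le0\}$ gives a steady pair with negative cost, which is impossible. Hence $\omega=\bar h_1$ satisfies (D1). The linear case is immediate.

The function $\Psi$ has compact sublevel sets and vanishes exactly on $\mathcal Z_s$. Thus $h_2(s):=\max\{d(z,\mathcal Z_s):\Psi(z)\le s\}$ has $h_2(0^+)=0$, and $\varphi=\bar h_2$ gives (9).

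Assumption 3 and the continuity of $\Psi$ give $S^\#(x)\to0$. Put $r:=\varphi^{-1}(r_0)$ and $h_3(s):=\sup\{S^\#(x):\Psi(z)\le\min\{s,r\}\}$. Then $h_3(0^+)=0$, and (8) holds with $\chi=\bar h_3^{-1}$ and $C=\bar h_3(r)$.

For the last item we use two facts from [17]. Globally subanalytic sets are closed under first-order definitions, and a globally subanalytic function with $h(0^+)=0$ is $O(s^{1/k})$ near zero for some integer $k\geq1$. Applied to the bounded function $h_1$, they give $\omega$. The corresponding $h_3$ is then globally subanalytic, so $h_3(s)=O(s^{1/p})$ for some $p\ge1$. This is (8) with $\chi(s)=s^{p-1}$. □

Now let Assumptions 1–3 and (D1)–(D3) hold, and fix $\delta>0$. Set $\Lambda:=\sup|\lambda|$ and $M:=\sup_{\mathbb X_0}|V|+\delta+4\Lambda$. Choose successively:

- $0<\kappa\le\min\{\delta/3,r/2\}$ such that $\Psi(z)\le2\kappa$ implies $|\lambda(x)|<\delta/3$;
- $0<r_1\le r_0$ such that $x\in\mathbb X$ and $|x|_s\le r_1$ imply $S^\#(x)\le\kappa$;
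- $\mu:=\min\{\kappa,\ \varphi^{-1}(r_1)/2,\ \rho(r_1)/2\}$.

None of these constants depends on $\sigma$ or $\gamma$, which are required to satisfy

$$0<\sigma\le\mu,\qquad \gamma\ge\max\Big\{N+\frac M\mu,\ N+\frac{2M^2}{\mu\delta},\ \frac{2C}{\chi(\sigma)}\Big\}. \tag{10}$$

**Lemma 2 (Properties of plans).** Every plan at $x$ satisfies $\Psi_k\le S+\Psi_j$ for all $k\le j$, and

$$J_1\ge(\gamma-N)\Psi_j+\delta+\lambda(x_j)-\lambda(x),\qquad J\ge(\gamma-N)\Psi_j-2\Lambda. \tag{11}$$

If $j\ge1$, then

$$J_2(\boldsymbol u^+)\le J_2(\boldsymbol u)-\theta(S)/N. \tag{12}$$

If $S\ge\sigma$, then $j\ge1$ and

$$J(\boldsymbol u^+)\le J(\boldsymbol u)-c_0+\Psi_j. \tag{13}$$

PROOF. The first claim follows from (4). Summing (7) along the plan gives the bound on $J_1$. Since $J_2\ge\gamma\Psi_j$, the bound on $J$ follows.

The leftover has the same terminal pair as $\boldsymbol u$, and its sums satisfy

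$$E^+=E-c_0+\Psi_j,\qquad S-S^+=\sum_{k<j}[\Psi_k-\Psi_j]_+\ge\max\{S/N,\ c_0-\Psi_j\}.$$

As $\theta(s)/s$ is nondecreasing, $\theta(S^+)\le(1-1/N)\theta(S)$, which is (12). If $S\ge\sigma$, the sum $S$ is not empty and $\theta(S^+)\le S^+\le\theta(S)-c_0+\Psi_j$. Both branches of (6) therefore satisfy the inequality in (13), and so does their minimum. □

The next lemma excludes a dead zone: near the optimum, the selected plan at least halves $\Psi$.

**Lemma 3 (Selected plans near the optimum).** Let (10) hold, and suppose that some competitor at the current state $x$ has $J_2\le\kappa$. Then the selected plan satisfies $J=J_2\le\kappa$, $\max_k\Psi_k\le2\kappa$, and

$$J\le\theta(S^\#(x)),\qquad \Psi_j\le\tfrac12\Psi_0\le S,\qquad J\le\gamma S. \tag{14}$$

Its leftover exists and satisfies (12).

PROOF. A plan with $J_2\le\kappa$ has $\Psi_j\le\kappa$. It also has $S\le\kappa$, because $\theta(\kappa)=\kappa$. Hence $\Psi_k\le2\kappa$ for all $k$. Applied to the given competitor, this yields $|\lambda(x)|<\delta/3$.

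The selected plan has $J\le\kappa$. By (11), $(\gamma-N)\Psi_j\le\kappa+2\Lambda\le M$. Thus $\Psi_j\le\mu\le\kappa$ and $|\lambda(x_j)|<\delta/3$. Using (11) again gives $J_1>\delta/3\ge\kappa$. Consequently $J=J_2\le\kappa$, and $\Psi_k\le2\kappa\le r$ for all $k$.

By (D3), $x\in\mathbb X_0$, so the exact plan attaining $S^\#(x)$ is a competitor. From (5), (8) and (10),

$$\gamma\Psi_j\le J\le\theta(S^\#(x))\le\frac{C}{\chi(\sigma)}\Psi_0\le\frac\gamma2\Psi_0 .$$

Together with $S\ge\Psi_0-\Psi_j$, this proves (14).

If $j\ge1$, Lemma 2 gives (12). If $j=0$, then $\Psi_0\le\Psi_0/2$, so $z_0\in\mathcal Z_s$. The leftover is then the plan itself and $S=0$, so (12) holds again. □

The main result can now be stated.

**Proposition 1 (Main result).** Let Assumptions 1–3 hold and let $(\omega,a,\chi)$ satisfy (D1)–(D3). Take any $\delta>0$ and any $(\sigma,\gamma)$ satisfying (10). Then every closed loop with $x(0)\in\mathbb X_0$ has the following properties.

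1. *Feasibility.* It is defined for all $t$, and $z(t)\in\mathbb Z$.
2. *Exact convergence.* $d(z(t),\mathcal Z_s)\to0$, uniformly over all such closed loops. In particular, $\ell(z(t))\to\ell_s$ and $\Delta(z(t))\to0$.
3. *Stability.* If $|x(0)|_s\le r_1$, then $d(z(t),\mathcal Z_s)\le\varphi(2S^\#(x(0)))$ for all $t$. This bound tends to zero with $|x(0)|_s$.
4. *Transient cost.* The first time $t_0$ at which $|x(t)|_s\le r_1$ is at most $M/\mu$. Moreover, $\sum_{t<t_0}c(z(t))\le V(x(0))+3\delta/2$, and $\Psi(z(t))\le\delta$ for all $t\ge t_0$.

PROOF. *Before $t_0$.* Exact plans compete at time $0$, so $J(0)\le V(x(0))+\delta$. Define $W(t):=J(t)+\lambda(x(t))$.

Suppose that a plan has been selected at a time $t<t_0$ and that $W(t)\le W(0)$. By (11) and (10),

$$\Psi_j\le\frac{W(0)+3\Lambda}{\gamma-N}\le\frac M{\gamma-N}\le\mu.$$

Since $|x(t)|_s>r_1$, (9) gives $\Psi_0\ge2\mu$. Hence $S\ge\mu\ge\sigma$. By Lemma 2, the leftover exists, a plan can be selected at time $t+1$, and

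$$J(t+1)\le J(t)-c(z(t))+\frac M{\gamma-N}. \tag{15}$$

Combining this with (7) gives $W(t+1)\le W(t)-\rho(r_1)+\mu\le W(t)-\mu$. The argument therefore continues by induction up to $t_0$. As $W\ge-3\Lambda$ by (11), we obtain $t_0\le M/\mu$.

*From $t_0$ on.* At time $t_0$, some exact plan has $J_2=\theta(S^\#(x(t_0)))\le\kappa$, so Lemma 3 applies. It provides a leftover with $J_2\le\kappa$, and hence applies at all later times. This proves item 1. It also gives, for $t\ge t_0$,

$$0\le J(t+1)\le J(t)-\frac{\theta(S(t))}N\le J(t)-\frac{\theta(J(t)/\gamma)}N. \tag{16}$$

For any $\varepsilon>0$, it follows that $J(t)\le\varepsilon$ once $t\ge t_0+N\kappa/\theta(\varepsilon/\gamma)$. By (14),

$$\Psi(z(t))\le2S(t)\le2\theta^{-1}(J(t)),$$

and (9) yields item 2.

If $|x(0)|_s\le r_1$, then $t_0=0$ and $J(t)\le J(0)\le\theta(S^\#(x(0)))$. The last display then gives item 3.

Finally, sum (15) over $t<t_0$ and use $J(t_0)\ge0$:

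$$\sum_{t<t_0}c(z(t))\le V(x(0))+\delta+\frac{M^2}{\mu(\gamma-N)}\le V(x(0))+\frac{3\delta}2 .$$

Lemma 3 gives $\Psi(z(t))\le2\kappa\le\delta$ for $t\ge t_0$, which completes item 4. □

With more regularity, the rate is exponential and the whole tail of the cost can be bounded.

**Proposition 2 (Rate and infinite-horizon cost).** Let Assumptions 1–3, (D1) and (D2) hold. Suppose there are $p\ge1$ and $r,b_1,b_2,b_3>0$ such that $\Psi(z)\le r$ implies $x\in\mathbb X_0$ and

$$\Psi(z)\ge b_1\|f(z)-x\|,\qquad \Psi(z)\ge b_2|x|_s^p,\qquad S^\#(x)\le b_3|x|_s. \tag{17}$$

Then $\chi(s)=s^{p-1}$ satisfies (D3) with $C=b_3^p/b_2$. Define

$$\beta:=\min\Big\{\frac12,\ \frac{b_1}{2(N+1)b_3}\Big\},\qquad \nu:=\Big(1-\frac{\beta^p}N\Big)^{1/p}\in(0,1).$$

Choose the constants as before, with in addition $\kappa\le(1-\nu)\delta/4$ and $\gamma\ge2^pC/\chi(\sigma)$. Then every closed loop from $\mathbb X_0$ satisfies, for all $T\ge t_0$,

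$$|x(T)|_s\le\beta^{-1}\nu^{T-t_0}|x(t_0)|_s,\qquad \sum_{t<T}c(z(t))\le V(x(0))+2\delta. \tag{18}$$

PROOF. Condition (D3) follows directly from (17). Here $\theta(s)=\min\{s,\sigma^{1-p}s^p\}$, so $\theta(bs)\ge b^p\theta(s)$ for $b\in[0,1]$.

Fix $t\ge t_0$ and write $x=x(t)$. By Lemma 3, (17) applies to every pair of the selected plan. Using (14),

$$b_2|x_j|_s^p\le\Psi_j\le\frac{\theta(S^\#(x))}\gamma\le\frac{b_3^p|x|_s^p}{\gamma\chi(\sigma)}\le b_2\Big(\frac{|x|_s}2\Big)^p.$$

The plan thus covers at least half the distance to the optimum. Since $\Psi_j\le S$,

$$\frac{|x|_s}2\le\|x_j-x\|\le\frac1{b_1}\sum_{k<j}\Psi_k\le\frac{S+N\Psi_j}{b_1}\le\frac{N+1}{b_1}S.$$

Hence $S(t)\ge\beta b_3|x|_s\ge\beta S^\#(x)$, and $\theta(S(t))\ge\beta^p\theta(S^\#(x))\ge\beta^pJ(t)$. By (16), $J(t+1)\le\nu^pJ(t)$.

Writing $S_0:=S^\#(x(t_0))$, we obtain

$$\theta(S(t))\le J(t)\le\nu^{p(t-t_0)}\theta(S_0)\le\theta(\nu^{t-t_0}S_0).$$

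Therefore $\beta b_3|x(t)|_s\le S(t)\le\nu^{t-t_0}S_0$. As $S_0\le b_3|x(t_0)|_s$, the first bound in (18) follows.

As $S_0\le\kappa$, we also have $\sum_{t\ge t_0}\Psi(z(t))\le2\kappa/(1-\nu)\le\delta/2$. Adding item 4 of Proposition 1 and using $c\le\Psi$ gives the second bound. □

For $a=0$, the cost bound in (18) matches, up to $2\delta$, the one available with a terminal equality constraint at the known optimum [4]. In contrast with the transient bounds of [5], it contains no term growing with $T$.

The following corollary gives checkable conditions for (17).

**Corollary 1 (Regular optimum).** Let Assumption 1 hold, with $\mathcal Z_s=\{z_s\}$ and $z_s$ interior to $\mathbb Z$. Suppose that:

- near $z_s$, $f$ is $C^1$ and $\ell$ is Lipschitz;
- the linearization $(A,B)$ at $z_s$ satisfies $\operatorname{rank}[B,AB,\dots,A^{N-1}B]=n$;
- $\ell(z)\ge b\|z-z_s\|^p$ for steady pairs near $z_s$, with $b>0$ and $p\ge1$.

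Let $\mathbb X_0$ be any bounded set of states having exact plans, enlarged by a small neighborhood of $x_s$. Then Assumptions 2 and 3, (D1) and (17) hold with $\omega(s)=\alpha s$, for all large $\alpha$.

PROOF. By the rank condition and the implicit function theorem, every $x$ near $x_s$ has an exact plan with $\|z_k-z_s\|=O(\|x-x_s\|)$. This gives Assumption 3. It also gives the last inequality of (17), since $\Psi$ is Lipschitz near $z_s$.

Controllability implies that $[A-I,B]$, the derivative of $f(z)-x$, is surjective. A $C^1$ map with surjective derivative is metrically regular (Lyusternik–Graves theorem [18]). Thus, for $z$ near $z_s$, a nearest steady pair $z'$ satisfies $\|z-z'\|=O(\Delta(z))$. For large $\alpha_0$ and $z$ near $z_s$, it follows that

$$\ell(z)+\alpha_0\Delta(z)\ge b\|z'-z_s\|^p+b\|z-z'\|\ge2^{1-p}b\|z-z_s\|^p.$$

Outside an open neighborhood of $z_s$, the compact set $\{\ell\le0\}$ contains no steady pair. Increasing $\alpha_0$ therefore makes $\ell+\alpha_0\Delta$ positive outside that neighborhood. Any $\alpha>\alpha_0$ then gives (D1) and, for small $r$, the first two inequalities of (17), with $b_1=(\alpha-\alpha_0)/\tau$. □

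### 4.1 Discussion on reachability

**Remark 2.** In [1], Assumption 5 is used to obtain the following property: for some $\eta>0$, every plan of length $N$ at a state of $\mathbb X_0$ with $\Psi_N\le\eta$ has $x_1\in\mathbb X_0$. When $\mathbb Z=\mathbb R^n\times\mathbb U$, this property can replace the inclusion of a neighborhood in $\mathbb X_0$, provided $\gamma$ is large enough. The rest of Assumption 3, which is then Assumption 4 of [1], and condition (8) are needed only for $x\in\mathbb X_0$.

Indeed, each selected plan has $\Psi_j\le M/(\gamma-N)$. By (9) and continuity, repeating its last input produces a plan of length $N$ with $\Psi_N\le\eta$ when $\gamma$ is large. By induction, the closed loop stays in $\mathbb X_0$. The proof of Proposition 1 evaluates $S^\#$ only along the closed loop, so it applies unchanged.

If only convergence is sought, exact reachability can be replaced by a contraction property of the type used in [12,16].

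**Proposition 3 (Shorter horizons).** Let Assumption 1 and (D1) hold. Suppose there are $q\in[0,1)$, $R>0$ and $K\in\mathcal K_\infty$ with the following property: whenever $\Psi(z)\le R$, some plan of length $N$ at $x$ has $\Psi_N\le q\Psi(z)$ and $S\le K(\Psi(z))$.

Use Definition 1 with $J:=J_2$, $\chi=K^{-1}$, any $\sigma>0$, and $\gamma\ge2K(R)/((1-q)\chi(\sigma))$. Then every closed loop starting at the state of a pair with $\Psi\le R$ is defined for all $t$, and $d(z(t),\mathcal Z_s)\to0$.

PROOF. Put $q':=(1+q)/2$. The plan in the hypothesis has

$$J_2\le\big(\gamma q+K(R)/\chi(\sigma)\big)\Psi(z)\le\gamma q'\Psi(z),$$

so $J(0)\le\gamma q'R$.

Suppose $J(t)\le\gamma q'R$. Then $J(t)\le\gamma q'\Psi_0$. This is immediate if $\Psi_0>R$, and it follows by comparison with the above plan otherwise. Hence $\Psi_j\le q'\Psi_0$ and $S\ge(1-q')\Psi_0\ge(1-q')J(t)/\gamma$.

As in Lemma 3, the leftover exists and satisfies (12), whose proof uses only (4) and (5). Thus

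$$J(t+1)\le J(t)-\theta\big((1-q')J(t)/\gamma\big)/N.$$

By induction this holds for all $t$, so $J(t)\to0$. Since $(1-q')\Psi(z(t))\le\theta^{-1}(J(t))$, (9) concludes the proof. □

## 5 Illustrative examples

### 5.1 Large weights do not suffice in (2)

Take $N=2$, $\tau=1$, the state $x=(\xi,y)\in\mathbb R\times\mathbb R^2$, and the input $(u,v)\in[0,1]^2$. Let

$$\xi^+=u,\qquad y^+=(1-v)\big[y+g(\xi)(P-I)y\big],\qquad \ell=|\xi|+16v+d(y,Y), \tag{19}$$

where

$$g(\xi)=\min\{1,2-2\xi\},\qquad P=\begin{pmatrix}0&6\\0&0\end{pmatrix},\qquad Y=[-6,6]\times[-1,1].$$

The data are locally Lipschitz, $\ell$ is nonnegative and coercive, and $\mathcal Z_s=\{0\}$. The set $\mathbb X_0=[0,1]\times Y$ is invariant under all inputs, because $Y$ is convex and contains $0$ and $PY$.

The input $(0,1)$ sends every state to the origin in one step. Near the origin, the zero input does so in two steps at a cost $O(\|x\|)$, because $P^2=0$. All five assumptions of [1] therefore hold, and so does the property in Remark 2.

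**Proposition 4 (Counterexample).** For (19), and for every $\alpha\ge2$ and $\gamma>0$, there is a state in $\mathbb X_0$ at which the controller minimizing (2) stays forever, with $\ell-\ell_s=1$.

PROOF. Set $H:=1$ if $\gamma\ge\alpha+3$, and $H:=[\gamma-\alpha+2]_+$ otherwise. In both cases $H\le\min\{5,\gamma\}$. Define

$$\eta:=\frac H{\sqrt2\,\alpha\gamma},\qquad y_0:=\eta(7,1)\in Y,\qquad w:=(P-I)y_0=-\eta(1,1),$$

so that $\alpha\gamma\|w\|=H$. The state $(1,y_0)$ is steady under the input $(1,0)$, with $\ell=1$. It suffices to show that every minimizer at this state starts with that input.

Consider any input sequence. Put $e_k:=1-\xi_k$ and $g_k:=g(\xi_k)\in[e_k,1]$ for $k=1,2$. Then

$$y_2=(1-v_0)(1-v_1)(y_0+g_1w),\qquad y_3-y_2=(1-v_2)g_2(P-I)y_2-v_2y_2.$$

Direct computation gives $\|y_0+g_1w\|\le5\|w\|$ and

$$\|(P-I)(y_0+g_1w)\|=\eta\|(1+5g_1,\,1-g_1)\|\ge(1+2g_1)\|w\|.$$

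Using $\prod_k(1-v_k)\ge1-\sum_kv_k$, we deduce

$$\alpha\gamma\Delta_2\ge H\big[e_2(1+2e_1)-3(v_0+v_1)-8v_2\big].$$

Moreover, $\Delta_0+\Delta_1\ge e_1+|e_1-e_2|=e_2+2[e_1-e_2]_+$. Since $H\le\min\{5,\gamma\}$, the terms $16v_k$ in $\ell$ absorb the negative terms above. The cost (2) is therefore at least

$$2-e_1+\alpha e_2+2\alpha[e_1-e_2]_++\gamma(1-e_2)+He_2(1+2e_1)+v_0. \tag{20}$$

If $\gamma\ge\alpha+3$, then $\gamma\ge\alpha+1+2e_1$, and (20) is at least $3+\alpha+e_1+v_0$. The sequence $(1,0),(0,0),(0,0)$ costs exactly $3+\alpha$.

Otherwise $\alpha+H\ge\gamma+2$, and (20) is at least

$$2+\gamma-e_1+2e_2+2[e_1-e_2]_++v_0\ \ge\ 2+\gamma+e_1+v_0.$$

The constant input $(1,0)$ costs exactly $2+\gamma$.

In both cases every minimizer has $e_1=v_0=0$, that is, $(u_0,v_0)=(1,0)$. □

This contradicts [1, Proposition 3] for every $\epsilon<1$. The gap in that proof is the term $\kappa_5(\alpha)\tau$ of the descent inequality, which is independent of $\gamma$ and does not vanish as $\alpha\to\infty$.

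The present controller stabilizes (19) exponentially, with $a=1$ and $\omega(s)=\alpha s$, from any bounded set. Indeed, near the origin $\ell\ge|\xi|$ and $\Delta\ge\|y\|/7$, so (17) holds with $p=1$.

### 5.2 The dead zone and the exponent $p$

Let $x^+=x+u$, $|u|\le1$, $\tau=1$ and $\ell=|x|^q$ with $q>1$. Write $D:=\sum_{k<N}|u_k|$. By convexity, the cost (2) is at least

$$(N+\gamma)|x|^q+\big(\alpha-q(N+\gamma)|x|^{q-1}\big)D,$$

while the zero input costs $(N+\gamma)|x|^q$. The controller of [1] therefore stops at every state with $q(N+\gamma)|x|^{q-1}<\alpha$. No positive weights and no horizon make it asymptotically stable.

For the present controller with $a=1$ and $\omega(s)=\alpha s$, Corollary 1 gives exponential stability with $p=q$.

This exponent cannot be lowered. Take $\chi(s)=s^{p-1}$ with $1\le p<q$, any $\delta,\sigma>0$, and any $\gamma\ge N$. Every plan has $J_1\ge\delta$, and the zero input has $J_2=\gamma|x|^q$. For small $x$, the selected plan thus has $J_2\le\gamma|x|^q$. Hence $\Psi_j\le|x|^q$ and

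$$\alpha|u_0|\le\Psi_0-\Psi_j\le S=O(|x|^{q/p})=o(|x|).$$

So $|x^+|/|x|\to1$ as $x\to0$, which excludes exponential stability.

### 5.3 The stirred-tank reactor

The benchmark used in [1] is

$$\dot x_1=1-k_1x_1^2-k_2x_1-x_1,\qquad \dot x_2=k_1x_1^2-x_2,\qquad \dot x_3=u-x_3,$$

with $k_1=10^4e^{-1/x_3}$, $k_2=400e^{-0.55/x_3}$, $\mathbb U=[0.049,0.449]$, and $\ell=-x_2$ up to a constant. Take $\mathbb Z=[0,1]^2\times\mathbb U\times\mathbb U$, and let $f$ be the exact flow over one period with the input held constant. The hypotheses of Corollary 1 can be checked by hand.

Fixed points of $f$ are equilibria, as is seen by examining the scalar equations for $x_3$, $x_1$ and $x_2$ in turn. They satisfy $x_3=u$ and

$$\frac{1-x_2}{\sqrt{x_2}}=0.01\,e^{0.5/u}+4\,e^{-0.05/u}.$$

The left side has a negative derivative in $x_2$, and the right side has a positive second derivative in $1/u$. Hence $x_2$ has a unique nondegenerate maximum, at $u_s=0.55/\ln40\approx0.149$. The corresponding pair is interior to $\mathbb Z$, and the growth condition holds with $p=2$.

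At this pair, let $F$ and $G$ be the derivatives of $(\dot x_1,\dot x_2)$ with respect to $(x_1,x_2)$ and $x_3$. Then $F_{12}=0$, $F_{22}=-1$ and $G_1<0<G_2$. Stationarity of $x_2$ along the equilibria gives $F_{21}G_1=F_{11}G_2$, so

$$\det[G,FG]=-G_1G_2\ne0.$$

The cascade with $\dot x_3=u-x_3$ is therefore controllable. Its eigenvalues are real, and sampling preserves controllability when no two eigenvalues differ by a nonzero multiple of $2\pi i/\tau$ [19].

Consequently, for every $\tau>0$ and $N\ge3$, Proposition 2 applies with $a=1$, $\omega(s)=\alpha s$ for large $\alpha$, and $\theta(s)=\min\{s,s^2/\sigma\}$. The optimal steady state is then reached asymptotically, at an exponential rate, from every state having an exact plan.

## 6 Conclusion

Two changes to the increment-penalized formulation of [1] give exact asymptotic stability with finite weights: plans are not prolonged, and the cost of small maneuvers is flattened. The result needs continuity, compact cost sublevel sets, and reachability of the optimum within the horizon, with small excursions near it. Under the additional conditions (17), convergence is exponential and the accumulated running cost exceeds the terminal-constrained benchmark by at most a prescribed margin. The analysis is nominal and assumes global minimization. The admissible penalty functions and weights depend on the plant, and their practical tuning is left open.
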